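\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\te}{\mathit{test}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}

\title{Shift, Homology, and Generalization:\\
\large The Persistent Homology of a Bounded Train Loss Survives\\ Complete Resampling Unless Its Rank Is Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explanations of generalization by curvature picture the test loss as a shifted copy of the train loss. The usual justification, uniform convergence, fails for models that can fit random labels. We prove a topological form of the picture for every model with a bounded loss, when the train and test sets are independent samples of equal size $N$ from one distribution. First, suppose that at each level the train loss has at most $K$ independent features of a given degree (basins, loops, or higher cycles) that persist over a range $h$ of loss values. With high probability, all of them can be followed as train samples are replaced by test samples. This identifies the persistent homology of the two losses in that degree up to $h+O(\Delta)$, where $\Delta$ is of order $\sqrt{(\log K+\log^2N)/N}$. No smoothness is needed, the number of parameters does not enter, and the dependence on $K$ is optimal. Second, for continuous losses on $\RR^p$ with compact sublevel sets, every train minimum with barrier at least $3h+7\Delta$ has a partner in the test loss, and depths and pass heights agree to $O(\Delta)$. For smooth losses, the generalization gap of such a minimum is therefore its shift-curvature, averaged along the shift, up to $O(\Delta)$. The shift itself need not be small. Third, we prove a bounded-differences inequality for nested subspaces over an arbitrary field, on which the other results rest.
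\end{abstract}

\section{Introduction}

A learning algorithm explores the landscape of the train loss, but is judged on the landscape of the test loss. Much reasoning about generalization assumes that the two have the same shape. \citet{keskar2017} draw the test loss as a displaced train loss to argue that sharp minima are risky. \citet{bradley2021} turn the drawing into a theory. They pair each train minimum with a test minimum, call the displacement the \emph{shift}, and express test performance under stochastic gradient descent (SGD) through the depth of the test minimum and the \emph{shift-curvature}, which is the rise of the test loss along the shift. The pairing is one of their assumptions. They support it by continuing to train deep networks on the test set.

The pairing can be proved when data is plentiful. \citet{mei2018} show that, for smooth losses with a strongly Morse population risk, train and population critical points correspond one to one, with equal indices, once $N$ exceeds a multiple of $p\log N$ for $p$ parameters. Without smoothness, the stability theorem of \citet{cohen2007} matches the prominent topological features of any two uniformly close functions. Both arguments need the losses to be close at every parameter value. Overparametrized models can violate this badly: a network that fits random labels \citep{zhang2017} has zero train error at a point where its test error is at chance. It is then unclear whether a train basin has any counterpart in the test loss, whether the passes between basins keep their heights, or even how a counterpart should be defined.

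We answer these questions for every bounded loss, with independent train and test sets of equal size from the same distribution. We replace the train samples by test samples one at a time and follow the landscape as it deforms. Each replacement moves the loss by at most $1/N$, so $N$ of them could move a feature by order one. We prove that every feature moves in height by only about $\sqrt{(\log K+\log^2N)/N}$, where $K$ counts the prominent features of the train loss itself. Hence there is a dichotomy at any fixed tolerance. Either the train loss has exponentially many prominent features, or this continuation identifies all of them with those of the test loss. The features may travel arbitrarily far in parameter space on the way.

More precisely, the result holds for persistent homology in every degree, so it covers saddles as well as minima. The resulting identification does not depend on the order in which samples are replaced, up to the same tolerance. A union bound cannot prove this, because there is no list of features fixed before the data are drawn, and because cycles mix linearly as the data change. We prove instead that a nested family of subspaces with bounded differences concentrates as well as $K$ separate real numbers would. An induction over scales then supplies the common vector space in which to apply this fact.

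Section~\ref{sec:setup} fixes definitions and Section~\ref{sec:main} states the results. Section~\ref{sec:sgd} draws consequences for SGD. Section~\ref{sec:over} discusses the overparametrized case and outlines the argument. Complete proofs are in the appendices.

\section{Setup}\label{sec:setup}

Samples come from a distribution $P$ on a set $\cX$. We take $\cX$ countable, as for data of finite precision, only to avoid questions of measurability. Parameters lie in a topological space $\Theta$, such as $\RR^p$ or its quotient by the symmetries of a network. We are given a loss $U(x,\theta)\in[0,1]$ and a regularizer $R(\theta)\ge0$. For a dataset $S=(x_1,\dots,x_N)$ with $N\ge2$, let
\[
U_S(\theta)=\frac1N\sum_{i=1}^NU(x_i,\theta)+R(\theta).
\]
Write $d(S,S')$ for the number of positions in which two datasets differ. Our main theorem uses only the properties
\begin{equation}\label{eq:bd}
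U_S\ge0,\qquad |U_S(\theta)-U_{S'}(\theta)|\le d(S,S')/N\quad\text{for all }\theta .
\end{equation}

The train set $S_0$ and the test set $S_N$ are independent with law $P^N$. At \emph{stage} $j$, the dataset $S_j$ holds test samples in its first $j$ positions and train samples in the rest. Put $U_j=U_{S_j}$, $U^\tr=U_0$ and $U^\te=U_N$. A \emph{detour} is any other random sequence of datasets from $S_0$ to $S_N$ with a fixed number of steps, at most $N^2$, such that each step changes at most one sample and each member has law $P^N$. Examples are replacing the samples in another order, and passing through a third independent dataset.

Fix a degree $q\ge0$ and a field of coefficients. For a \emph{level} $a\in\RR$, let
\[
X_j(a)=\{\theta:U_j(\theta)<a\},\qquad M_j(a)=H_q(X_j(a)),
\]
where $H_q$ is singular homology. For $q=0$, a class in $M_j(a)$ is a formal combination of path components of $X_j(a)$, and a linear functional on $M_j(a)$ is a function that is constant on each of them. Inclusions of sublevel sets let us \emph{push} a class to a higher level and \emph{restrict} a functional to a lower one. By \eqref{eq:bd}, we can also move to an adjacent stage at a cost of $1/N$ in level. A class \emph{vanishes at level} $b$ if it becomes zero when pushed to level $b$.

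We ignore the landscape above a fixed ceiling $A\in(0,N]$. The complexity of the train loss at resolution $h\ge0$ is
\[
K(h)=\max\Big\{1,\ \sup_{a+h\le A}\operatorname{rank}\big(M_0(a)\to M_0(a+h)\big)\Big\}.
\]
For $q=0$, this rank is found by flooding the train landscape to level $a+h$ and counting the lakes deeper than $h$. In general it counts the bars of the persistence barcode that contain $[a,a+h]$. It depends on the train set alone.

Finally, we say what it means to follow a feature. Let $b\ge a+1/N$.
\begin{itemize}
\item An \emph{$(a,b)$-track} is a sequence of classes $z_j\in M_j(a)$, $0\le j\le N$, such that $z_j$ and $z_{j+1}$ become equal in $M_j(b)$ and in $M_{j+1}(b)$.
\item An \emph{$(a,b)$-cotrack} is a sequence of functionals $\omega_j$ on $M_j(b)$ such that $\omega_j$ and $\omega_{j+1}$ agree on $M_j(a)$ and on $M_{j+1}(a)$.
\end{itemize}
A track keeps a cycle below level $a$ and adjusts it between stages without reaching level $b$. A cotrack certifies that different cycles stay different. Indeed, for an $(a,b)$-track and an $(a,b)$-cotrack,
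\begin{equation}\label{eq:pair}
\omega_j(z_j)=\omega_j(z_{j+1})=\omega_{j+1}(z_{j+1}),
\end{equation}
so their pairing is the same at every stage. Tracks along a detour are defined in the same way. Table~\ref{tab} collects the notation.

\begin{table}[t]
\centering
\begin{tabular}{|ll|}
\hline
Symbol & Meaning\\
\hline
$U_j$ & Loss after $j$ train samples are replaced by test samples\\
$X_j(a)$, $M_j(a)$ & Sublevel set of $U_j$ and its homology in degree $q$\\
$A$ & Highest level considered\\
$K(h)$ & Largest number of train features persisting over one range of length $h$\\
$\Delta$ & Amount by which a feature may move in height\\
$\sigma=h+\Delta$ & Extra height allowed when adjusting a feature between stages\\
\hline
\end{tabular}
\caption{Main notation.}\label{tab}
\end{table}

\section{Main Results}\label{sec:main}

Our first result says that every feature can be followed through the complete replacement of the data.

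\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. In the setting of Section~\ref{sec:setup}, fix $\delta\in(0,1)$ and a detour. With probability at least $1-\delta$, statements (a)--(c) hold for every $h\in[0,1]$ with $K(h)<\infty$, where
\[
\Delta=C\sqrt{\frac{\log(K(h)/\delta)+\log^2N}{N}},\qquad \sigma=h+\Delta .
\]
\begin{enumerate}
\item[(a)] For every stage $j$ and level $a\le A-\Delta-\sigma$, every class in $M_j(a)$, pushed to level $a+\Delta$, is the $j$th term of an $(a+\Delta,\,a+\Delta+\sigma)$-track.
\item[(b)] For every stage $j$ and level $b\le A$, every functional on $M_j(b)$, restricted to level $b-\Delta$, is the $j$th term of a $(b-\Delta-\sigma,\,b-\Delta)$-cotrack.
\item[(c)] Let $b+\sigma+3\Delta\le A$. If an $(a,b)$-track along $S_0,\dots,S_N$ and an $(a,b)$-track along the detour start at the same class, then their ends agree at level $b+\sigma+3\Delta$.
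\end{enumerate}
\end{theorem}

The constant does not depend on the model, the distribution, the degree or the field. Replacing $\delta$ by $\delta/(2(q+1)^2)$ gives the statement in all degrees at once. Every quantity involved is unchanged when $U$ and $R$ are composed with a homeomorphism of $\Theta$, so the reparametrization objection of \citet{dinh2017} does not apply.

Sending the start of a track to its end identifies the topology of the two losses.

\begin{corollary}\label{cor:inter}
On the event of Theorem~\ref{thm:main}, let $\varepsilon=h+3\Delta$. Following tracks defines linear maps
\[
\Phi_a:M_0(a)\to M_N(a+\varepsilon),\qquad \Phi'_a:M_N(a)\to M_0(a+\varepsilon)\qquad(a+\varepsilon\le A)
\]
that commute with pushing. When $a+2\varepsilon\le A$, both $\Phi'_{a+\varepsilon}\Phi_a$ and $\Phi_{a+\varepsilon}\Phi'_a$ are the push from level $a$ to level $a+2\varepsilon$. Moreover, $\Phi_az$ comes from level $a+\Delta$. If $z$ vanishes at level $b$, where $a+\varepsilon\le b+\Delta\le A$, then $\Phi_az$ vanishes at level $b+\Delta$.
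\end{corollary}

In the language of \citet{chazal2009}, the maps form an $\varepsilon$-interleaving below the ceiling. This is more than closeness of the two barcodes, since it says which test feature each train feature turns into. For Morse losses on a closed manifold, a finite bar in degree $q$ joins critical values of index $q$ and $q+1$. With a high enough ceiling, the interleaving matches all bars longer than $2\varepsilon$ \citep{bauer2015}. We thus obtain a counterpart, for prominent critical points, of the index-preserving correspondence of \citet{mei2018}.

Our second result spells out degree zero. A \emph{route below $\ell$} is a sequence $\theta_0,\dots,\theta_{N+1}$ in which $\theta_j$ and $\theta_{j+1}$ are joined by a continuous path in $X_j(\ell)$ for each $0\le j\le N$. In words, we alternately move the parameters and replace a sample, and the current loss never reaches $\ell$. A point $\theta^\tr_k$ of depth $U^\tr_k=U^\tr(\theta^\tr_k)$ has \emph{barrier at least $B$} if it minimizes $U^\tr$ on its path component of $X_0(U^\tr_k+B)$. That component is its \emph{basin}. The \emph{pass height} between two points is the infimum, over paths joining them, of the largest loss on the path.

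\begin{corollary}\label{cor:basin}
Let $q=0$. Suppose that $\Theta$ is locally path-connected, that each $U_S$ is continuous, and that the sets $\{U_S\le a\}$ are compact. On the event of Theorem~\ref{thm:main}, let $B=3h+7\Delta$. The following hold for every train minimum $\theta^\tr_k$ with barrier at least $B$ and $U^\tr_k+B\le A$.
\begin{enumerate}
\item[(i)] Among the ends of the routes below $U^\tr_k+2h+5\Delta$ that start at $\theta^\tr_k$, there is one of least test loss. This \emph{partner} $\theta^\te_k$ is a local minimum of $U^\te$, and its depth satisfies
\[
|U^\te_k-U^\tr_k|\le2\Delta .
\]
\item[(ii)] The ends of all these routes lie in one path component of $X_N(U^\tr_k+B)$.
\item[(iii)] If two such minima have different basins and train pass height $H<A-\Delta$, then the test pass height between their partners is within $\Delta$ of $H$.
\end{enumerate}
The same statements hold with train and test exchanged.
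\end{corollary}

The minima may be degenerate or nonsmooth, as they are for ReLU networks. When $\Theta=\RR^p$ and $U^\te$ is twice continuously differentiable, we can express the result through the shift $s_k=\theta^\te_k-\theta^\tr_k$. Let
\[
\bar C_k=2\int_0^1(1-r)\,\partial^2_\theta U^\te(\theta^\te_k-rs_k)\,dr
\]
be the test curvature averaged along the shift. Taylor's formula at the partner and part (i) give
\begin{equation}\label{eq:gap}
\Big|\,U^\te(\theta^\tr_k)-U^\tr(\theta^\tr_k)-\tfrac12s_k^T\bar C_ks_k\,\Big|\le2\Delta .
\end{equation}
A train minimum can disappoint for two reasons: its basin moves, or its basin was deep only by luck. Inequality \eqref{eq:gap} says that luck contributes a constant amount only when there are exponentially many basins.

Our third result is the concentration inequality behind the first two.

\begin{theorem}\label{thm:sub}
Let $W$ be a vector space of dimension $K$ over any field. For each $S\in\cX^n$, let $F_S(u)$, $u\in\ZZ$, be subspaces of $W$ that equal $0$ for all small $u$ and $W$ for all large $u$. Suppose that
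\[
F_S(u)\subseteq F_{S'}(u+1)\qquad\text{whenever }d(S,S')\le1 .
\]
If $S$ and $S'$ are independent with law $P^n$, then for every integer $s\ge1$,
\[
\Pr\big[F_S(u)\not\subseteq F_{S'}(u+s)\text{ for some }u\big]\le K\exp\Big(-\frac{s^2}{16n}\Big).
\]
\end{theorem}

If all the subspaces were spanned by members of one fixed basis, this would follow from the inequality of \citet{mcdiarmid1989} and a union bound over the basis. The theorem allows the subspaces to turn with the data at no extra cost. A union bound over vectors would give $2^K$ in place of $K$ even over the field with two elements.

\subsection{A simple many-basin example}

The dependence of $\Delta$ on $K$ cannot be improved. Let $\Theta=\RR$, let $x$ be uniform on $\{0,1\}^K$, and let $R(\theta)=10\operatorname{dist}(\theta,\{1,\dots,K\})$. Set $U(x,k)$ equal to the $k$th coordinate of $x$, interpolate linearly, and extend by constants outside $[1,K]$. Each $U_j$ then has exactly the local minima $1,\dots,K$, separated by walls of height at least $5$ at the half-integers. Take $A=5$, and note that $K(0)\le K$.

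The train depths are independent averages of $N$ fair bits. By the standard lower bound on binomial tails, each is at most $\frac12-\eta$ with probability at least $c_1e^{-c_2N\eta^2}$ when $\eta\le\frac14$, for absolute constants $c_1,c_2>0$. Choose $\eta=\sqrt{\log K/(2c_2N)}$, where $K$ is larger than a suitable constant and small enough that $\eta\le\frac14$. With probability at least $1-e^{-c_1\sqrt K}\ge\frac23$, the deepest train minimum $k$ has depth at most $\frac12-\eta$. Independently, its test depth is at least $\frac12$ with probability at least $\frac12$.

Below the walls, the indicator of $(k-\frac12,k+\frac12)$ is a cotrack. By \eqref{eq:pair}, a track that starts at $k$ must still meet this interval at the last stage. So with probability at least $\frac13$, statement (a) is false for every $\Delta<\eta$ and every $\sigma\le2$. Multiplying $\Theta$ by a $q$-dimensional sphere gives the same example in degree $q$. At fixed confidence, Theorem~\ref{thm:main} is therefore sharp up to the constant whenever $\log^2N\le\log K\le cN$, for a small absolute constant $c$.

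\section{Stochastic Gradient Descent}\label{sec:sgd}

\citet{bradley2021} model the steady state of SGD as a mixture over train minima with weights $w_k$. At low temperature they approximate its test loss by the weighted sum of test depths and shift-curvatures. Inequality \eqref{eq:gap} holds for all the minima of Corollary~\ref{cor:basin} at once. Under its assumptions, any probability weights on those minima therefore satisfy
\[
\Big|\sum_kw_kU^\te(\theta^\tr_k)-\sum_kw_k\big(U^\tr_k+\tfrac12s_k^T\bar C_ks_k\big)\Big|\le2\Delta .
\]
The test depths have been replaced by train depths, and the existence of partners is now a conclusion. The weights may depend on the data in any way, so no diffusion approximation or zero-curl condition is involved. The statement concerns the minima themselves and leaves out the fluctuations of SGD around them.

Temperature can be included by changing the parameter space. With identity noise covariance, the diffusion model of SGD at temperature $T$ has steady state proportional to $e^{-2U^\tr/T}$. The variational free energy of a Gaussian component is
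\[
G_S(\mu,\Sigma)=\EE_{\theta\sim\mathcal N(\mu,\Sigma)}[U_S(\theta)]-\tfrac T4\log\det\Sigma .
\]
For a quadratic basin with Hessian $C_k$, the maximum of $e^{-2G/T}$ is proportional to $e^{-2U_k/T}(\det C_k)^{-1/2}$, which is the familiar weight that trades depth against curvature. Let $U$ be continuous in $\theta$ and $R(\theta)=\frac\alpha2\|\theta\|^2$ with $\alpha>0$. After adding a constant, $G_S$ satisfies \eqref{eq:bd}, is continuous, and has compact sublevel sets in the space of means and positive definite covariances. Corollary~\ref{cor:basin} then applies to $G$, with $K(h)$ counting basins of the free energy. Each Gaussian component that meets the barrier and ceiling conditions has a test partner whose free energy is within $2\Delta$ of its own. The basins need not be quadratic for this.

Theorem~\ref{thm:main} likewise covers any effective potential that satisfies \eqref{eq:bd} after rescaling. We do not prove that the effective potential of minibatch SGD with anisotropic noise does so.

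\section{More Parameters Than Datapoints}\label{sec:over}

Extra parameters affect our bounds only if they create prominent features. As an illustration, let $\theta=(\xi,w)$, where $\xi$ lies in a ball of radius $\varrho$ in $\RR^k$ and $w$ lies in a convex set of any dimension. Suppose $U^\tr$ is $L$-Lipschitz in $\xi$ and convex in $w$. Two points of $X_0(a)$ whose $\xi$-parts are within $h/L$ are joined in $X_0(a+h)$, by moving first $\xi$ and then $w$ along straight lines. In degree zero this gives
\[
K(h)\le(1+2\varrho L/h)^k .
\]
With $h=N^{-1/2}$ and fixed $\varrho$, $L$ and $\delta$, we get $\Delta=O(\sqrt{(k\log N+\log^2N)/N})$. When $w$ is absent this is essentially the classical rate. It is unchanged when $w$ has enough coordinates to fit random labels, although $\sup|U^\tr-U^\te|$ is then of order one. For deep networks, the experiments of \citet{draxler2018} and \citet{entezari2022} suggest that there are few deep basins, at least modulo permutations of neurons. We do not prove such a bound.

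The proof never compares the two losses at one point. Theorem~\ref{thm:sub} would give the result if the homology of all datasets could be placed consistently in a single space of dimension $K$. Constructing that space, however, requires the continuation that we are trying to establish.

We break this circle by doubling. Suppose features can be followed across $m$ replacements. Then they can be followed across $2m$, with twice the error. This crude continuation suffices to carry the features of typical datasets to one independent reference dataset, whose prominent homology serves as the common space. Theorem~\ref{thm:sub} then resets the error to the square-root scale appropriate to $2m$. Each doubling adds a multiple of the current error to the allowance $\sigma$, and these additions form a geometric series. Each also multiplies the failure probability by $O(N)$, which is the source of the term $\log^2N$.

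\section{Other Related Work}

\citet{sagun2014} ask whether the floor of the train landscape corresponds to the floor of the test landscape. Besides \citet{mei2018}, the closest rigorous comparisons that we know use special structure. \citet{foster2018} obtain dimension-free uniform convergence of gradients for generalized linear and related models. \citet{gonen2017} obtain dimension-free generalization for strict-saddle train losses without spurious minima. \citet{montanari2026} count local minima by the Kac--Rice method when $N$ is proportional to $p$. \citet{wang2026} show that nonsmooth train losses can have spurious minima at arbitrarily large sample sizes, which is one reason to compare only prominent features. Several of these works control the location or the population loss of a minimum. Ours does not, and in exchange it applies to every model and every degree.

Persistent homology has been used to study loss landscapes empirically \citep{horoi2021}. Statistical guarantees for sublevel-set persistence commonly pass through a uniform bound on the difference of two functions \citep{fasy2014}. Following classes through a changing function is the idea behind vineyards \citep{cohen2006} and zigzag persistence \citep{carlsson2010}. The ordering of pairs of datasets and levels in Appendix~\ref{app:main} is an instance of the spacetime construction of \citet{bubenik2017}. \citet{huang2025} follow stable optima of spin glasses under gradual resampling in order to prove hardness of search.

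The induction over coordinates in Appendix~\ref{app:sub}, driven by an inequality among four points, is in the spirit of \citet{enflo1969}. The dimension inequality used there is the one that makes multiplicities in a persistence diagram nonnegative. Relatives of Theorem~\ref{thm:sub} include the matrix bounded-differences inequality of \citet{tropp2012}, which has the same dimensional prefactor, and the concentration of maps into trees \citep{funano2009}.

\section{Conclusion and Discussion}

For bounded losses and independent datasets of equal size from one distribution, the picture of the test loss as a shifted train loss is correct at the level of persistent homology, unless the train loss has exponentially many prominent features. Basins, passes and higher cycles all carry over, and the accuracy is set by the logarithm of their number. For deep minima of smooth losses, shift-curvature then accounts for the generalization gap up to that accuracy.

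Several limits remain. We do not bound the shift, and no bound in terms of $K$ alone is possible, since convex models can overfit. Equal sample sizes matter for the same reason: a model that interpolates $N$ noisy labels need not have any comparably deep population minimum. Distribution shift and unbounded losses are not covered. Our routes exist, but we do not show that SGD finds them, and $K(h)$ may be hard to compute. It would be useful to bound $K(h)$ for specific architectures, to remove the term $\log^2N$, and to describe how features drift when their number is exponential.

\appendix

\section{Concentration for Nested Subspaces}\label{app:sub}

We prove Theorem~\ref{thm:sub} by showing that the mismatch between two families of subspaces spreads no faster than heat.

\subsection*{An inequality among four subspaces}

For subspaces $Y,Z$ of $W$, put $g(Y,Z)=\dim(Y\cap Z)$ and $D(Y,Z)=\dim Y-g(Y,Z)$. Thus $D(Y,Z)\ge0$, with equality exactly when $Y\subseteq Z$. If $Y^-\subseteq Y$ and $Z^-\subseteq Z$, then $Y^-\cap Z$ and $Y\cap Z^-$ are subspaces of $Y\cap Z$ with intersection $Y^-\cap Z^-$. Hence
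\begin{equation}\label{eq:super}
J(Y,Z):=g(Y,Z)-g(Y^-,Z)-g(Y,Z^-)+g(Y^-,Z^-)\ge0 .
\end{equation}
For fixed $Y^-$ and $Z^-$, an increment of $J$ in either argument is again an expression of the form \eqref{eq:super}. So $J$ is nondecreasing in each argument.

Now let $Y^-\subseteq Y,Y'\subseteq Y^+$ and $Z^-\subseteq Z,Z'\subseteq Z^+$. Terms that depend on only one argument cancel, so
\begin{align}
&D(Y,Z')+D(Y',Z)-D(Y,Z)-D(Y',Z')\notag\\
&\qquad=J(Y,Z)+J(Y',Z')-J(Y,Z')-J(Y',Z)\ \le\ 2J(Y^+,Z^+)\notag\\
&\qquad=2\big[D(Y^-,Z^+)+D(Y^+,Z^-)-D(Y^+,Z^+)-D(Y^-,Z^-)\big].\label{eq:four}
\end{align}

\subsection*{A discrete heat inequality}

Let $S^j$ agree with $S'$ in the first $j$ positions and with $S$ elsewhere. For $s\in\ZZ$, define
\[
\psi_j(s)=\sum_{u\in\ZZ}D\big(F_S(u),F_{S^j}(u+s)\big).
\]
Any two datasets are within distance $n$, so all the families $F_S$ change only within one bounded interval of levels. Thus $\psi_j(s)$ vanishes for $s\ge n$ and grows at most linearly as $s\to-\infty$, uniformly in the data. This justifies the sums below.

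Fix $j<n$, $u$ and $s$. Let $x$ and $x'$ be the samples of $S$ and $S'$ in position $j+1$, and let $\tilde S$ be $S$ with $x'$ in that position. Take
\begin{align*}
Y&=F_S(u),& Y'&=F_{\tilde S}(u),& Y^\pm&=F_S(u\pm1),\\
Z&=F_{S^j}(u+s),& Z'&=F_{S^{j+1}}(u+s),& Z^\pm&=F_{S^j}(u+s\pm1).
\end{align*}
The hypothesis of the theorem gives the inclusions needed for \eqref{eq:four}. Exchanging $x$ and $x'$ preserves the law of the data and exchanges $(Y,Z)$ with $(Y',Z')$. So the left side of \eqref{eq:four} has expectation $2\,\EE[D(Y,Z')-D(Y,Z)]$. Summing over $u$, we obtain
\begin{equation}\label{eq:heat}
\EE\psi_{j+1}(s)\le\EE\psi_j(s)+\EE\big[\psi_j(s+2)-2\psi_j(s)+\psi_j(s-2)\big].
\end{equation}

For $\beta>0$, let $\Psi_j=\sum_se^{\beta s}\psi_j(s)$ and $c_\beta=\sum_{m\ge1}me^{-\beta m}$. Since $\psi_0(s)=K\max(-s,0)$, we have $\Psi_0=Kc_\beta$. Multiplying \eqref{eq:heat} by $e^{\beta s}$ and summing gives
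\[
\EE\Psi_{j+1}\le(2\cosh2\beta-1)\,\EE\Psi_j\le\cosh^2(2\beta)\,\EE\Psi_j\le e^{4\beta^2}\EE\Psi_j .
\]
Hence $\EE\Psi_n\le Kc_\beta e^{4\beta^2n}$.

Suppose some vector lies in $F_S(u)$ but not in $F_{S'}(u+s)$. For each $m\ge1$, it lies in $F_S(u')$ but not in $F_{S'}(u'+s-m)$ for $u'=u,\dots,u+m$. So $\psi_n(s-m)\ge m$, and therefore $\Psi_n\ge c_\beta e^{\beta s}$. By Markov's inequality this has probability at most $Ke^{4\beta^2n-\beta s}$. Taking $\beta=s/(8n)$ proves Theorem~\ref{thm:sub}. \qed

\section{Following Features Through Complete Resampling}\label{app:main}

\subsection{Systems and good paths}

In this appendix levels are integers, in units of $1/N$. A \emph{system} consists of vector spaces $M(S,a)$ for $S\in\cX^N$ and $a\in\ZZ$, with linear maps
\[
M(S,a)\to M(S',a')\qquad\text{whenever }a'\ge a+d(S,S').
\]
We require that these maps respect composition, that the map from a space to itself is the identity, and that the spaces are zero outside one set of at most $N^2$ consecutive levels. Our system is
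\[
M(S,a)=H_q(\{NU_S<a\})\ \text{ for }a\le NA,\qquad M(S,a)=0\ \text{ for }a>NA,
\]
with the maps induced by inclusion, or zero above the ceiling. It is a system by \eqref{eq:bd}.

The dual system is $M^\vee(S,a)=M(S,-a)^*$, with the adjoint maps. A map and its adjoint have the same rank whenever either rank is finite. The pairing between a space and its dual separates points on both sides. These facts and the adjointness of the maps are all we use about duality, so each argument below applies with $M$ and $M^\vee$ exchanged.

A \emph{path} is a finite sequence of datasets with consecutive members at distance at most one. Tracks along a path are defined as in Section~\ref{sec:setup}, for integers $a<b$. An $(a,b)$-cotrack of $M$ is a $(-b,-a)$-track of $M^\vee$, and \eqref{eq:pair} still holds. The $(a,b)$-tracks along a path form a vector space. Because the maps respect composition, an $(a,b)$-track can be pushed in two ways:
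\begin{itemize}
\item to an $(a',b')$-track along the same path, if $a'\ge a$, $b'\ge b$ and $b'>a'$;
\item to an $(a+m,b+m)$-track along a second path of the same length, if corresponding members of the paths are within distance $m$.
\end{itemize}

For positive integers $\gamma$ and $\tau$, call a path starting at $S$ \emph{$(\gamma,\tau)$-good} if, in both $M$ and $M^\vee$ and for every $a$, each element at $(S,a)$ starts an $(a+\gamma,a+\gamma+\tau)$-track once pushed to level $a+\gamma$. Goodness is preserved when $\gamma$ or $\tau$ increases. A path of at most one step is $(1,1)$-good, since we can push the element to both datasets. The concatenation of two $(\gamma,\tau)$-good paths is $(2\gamma,\tau)$-good: continue the end of the first track along the second path, and push the first track up by $\gamma$.

\begin{lemma}\label{lem:vanish}
Suppose a path and its reverse are $(\gamma,\tau)$-good, and $b-a\ge\tau$. If one end of an $(a,b)$-track vanishes at level $b$, then the other end vanishes at level $b+\gamma$.
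\end{lemma}

\begin{proof}
Take any functional at level $b+\gamma$ at the other end. It starts a $(b-\tau,b)$-cotrack. Push the given track to a $(b-\tau,b)$-track. The pairing is zero at the end that vanishes, so by \eqref{eq:pair} it is zero at the other end. Functionals separate points, which gives the claim.
\end{proof}

\subsection{A common space}

Let $I$ be an ordered list of distinct positions and let $S_*$ be a dataset. Let $Q$ be the set of datasets that agree with $S_*$ outside $I$. For $S\in Q$, let $\pi(S)$ be the path from $S$ to $S_*$ that overwrites the positions of $I$ in order. Let $\cG$ be the set of $S\in Q$ for which $\pi(S)$ and its reverse are $(\gamma,\tau)$-good.

\begin{lemma}\label{lem:ref}
Fix a level $e$, put $c=e+2\gamma+\tau$, and let $W$ be the image of $M(S_*,e+\gamma)$ in $M(S_*,c)$. There are linear maps $\varphi:M(S,u)\to W$, for $S\in\cG$ and $u\le e$, such that:
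\begin{enumerate}
\item[(i)] if $S,S'\in\cG$ and $u+d(S,S')\le u'\le e$, then $\varphi$ takes the same value on $z\in M(S,u)$ and on its image $z'\in M(S',u')$;
\item[(ii)] if $\varphi(z)=0$, then $z$ vanishes at level $e+3\gamma+\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $z\in M(S,u)$, choose a $(u+\gamma,u+\gamma+\tau)$-track from $z$ along $\pi(S)$. Let $\varphi(z)$ be its end, pushed to level $c$. This lies in $W$.

In the situation of (i), corresponding members of $\pi(S)$ and $\pi(S')$ are within distance $u'-u$. So the track chosen for $z$ pushes to a $(u'+\gamma,u'+\gamma+\tau)$-track along $\pi(S')$, with the same start as the track chosen for $z'$. Their difference starts at zero. By Lemma~\ref{lem:vanish}, its end vanishes at level $u'+2\gamma+\tau\le c$. This proves (i) for any choices of tracks. The case $(S',u')=(S,u)$ shows that $\varphi$ does not depend on the choices, and hence that it is linear.

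For (ii), by (i) we may assume $u=e$. The track from $z$ is then an $(e+\gamma,c)$-track whose end vanishes at level $c$. By Lemma~\ref{lem:vanish}, $z$ vanishes at level $c+\gamma$.
\end{proof}

\subsection{Improving the error}

The \emph{random path} of a list $I$ starts at a dataset with law $P^N$ and overwrites the positions of $I$, in order, by fresh independent samples. Its reverse has the law of the random path of the reversed list. Fix positive integers $r,K$ and a number $t\ge1$. Call $S$ \emph{simple} if every map $M(S,a)\to M(S,a+r)$ has rank at most $K$. In this subsection we assume that, for $S$ with law $P^N$,
\begin{equation}\label{eq:simple}
\Pr[S\text{ is not simple}]\le e^{-t}.
\end{equation}

\begin{lemma}\label{lem:improve}
Let $\tau\ge r$. Suppose the random path of every list of length at most $n$ is $(\gamma,\tau)$-good with probability at least $1-\eta$. Then each such random path is $(\gamma',\tau')$-good with probability at least $1-4N\eta-3N^3e^{-t}$, where
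\[
\gamma'=\big\lceil4\sqrt{n(t+\log K)}\big\rceil,\qquad \tau'=\tau+3\gamma+1 .
\]
\end{lemma}

\begin{proof}
Let $S^0,\dots,S^m$ be the random path of a list $I$, with $m\le\min(n,N)$. Let $S_*$ agree with $S^0$ outside $I$ and have new independent samples in $I$. Each $\pi(S^j)$ has the law of the random path of $I$. So, outside an event of probability at most $2(m+1)\eta+e^{-t}$, all the $S^j$ belong to $\cG$ and $S_*$ is simple.

Condition on a simple $S_*$. This fixes $Q$ and $\cG$, and leaves the old and new samples of the path in $I$ independent with law $P$. Fix a level $a$ and apply Lemma~\ref{lem:ref} with $e=a+\gamma'+1$. Then $\dim W\le K$, because $c-(e+\gamma)\ge r$. For \emph{every} $S\in Q$, define
\[
F_S(u)=\sum_{S'\in\cG}\varphi\big(M(S',\,u-d(S,S'))\big)\quad(u\le e),\qquad F_S(u)=W\quad(u>e).
\]
By the triangle inequality and Lemma~\ref{lem:ref}(i), these subspaces satisfy the hypotheses of Theorem~\ref{thm:sub} on $Q$. Lemma~\ref{lem:ref}(i) also gives $F_S(u)=\varphi(M(S,u))$ for $S\in\cG$ and $u\le e$.

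For each $j\ge1$, condition further on the samples that $S^0$ and $S^j$ share by construction, and apply Theorem~\ref{thm:sub} to the other $j$ positions. It gives
\begin{equation}\label{eq:incl}
F_{S^0}(a)\subseteq F_{S^j}(a+\gamma')
\end{equation}
except with probability at most $Ke^{-\gamma'^2/(16n)}\le e^{-t}$. Take a union bound over $j$, over the at most $N^2$ levels $a$ at which the system can be nonzero, and over the two systems $M$ and $M^\vee$. The total probability excluded so far is at most $4N\eta+3N^3e^{-t}$.

On the remaining event, let $z\in M(S^0,a)$ and let $z_0$ be its push to level $a+\gamma'$. By \eqref{eq:incl}, we can choose $z_j\in M(S^j,a+\gamma')$ with $\varphi(z_j)=\varphi(z)$ for each $j\ge1$. Push $z_j$ and $z_{j+1}$ to $M(S^j,e)$. Their difference is sent to zero by $\varphi$, so by Lemma~\ref{lem:ref}(ii) it vanishes at level $e+3\gamma+\tau=a+\gamma'+\tau'$. The same holds at $S^{j+1}$. Thus $(z_j)$ is an $(a+\gamma',a+\gamma'+\tau')$-track. The argument for $M^\vee$ is identical.
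\end{proof}

\begin{lemma}\label{lem:all}
There are integers $\gamma_*\le C_0\sqrt{N(t+\log K)}$ and $\tau_*\le r+C_0\sqrt{N(t+\log K)}$, with $C_0$ absolute, such that the random path of any list is $(\gamma_*,\tau_*)$-good except with probability at most
\[
\eta_*=3N^3(8N)^{\lceil\log_2N\rceil}e^{-t}.
\]
\end{lemma}

\begin{proof}
Define
\[
\gamma_i=\big\lceil4\sqrt{2^i(t+\log K)}\big\rceil,\qquad
\tau_{i+1}=\tau_i+6\gamma_i+1,\qquad
\eta_{i+1}=8N\eta_i+3N^3e^{-t},
\]
with $\tau_0=r$ and $\eta_0=0$. We claim that random paths of length at most $2^i$ are $(\gamma_i,\tau_i)$-good except with probability at most $\eta_i$. For $i=0$ this holds because single steps are good. A random path of length at most $2^{i+1}$ is a concatenation of two of length at most $2^i$. By induction it is $(2\gamma_i,\tau_i)$-good except with probability at most $2\eta_i$. Lemma~\ref{lem:improve} now gives the claim for $i+1$. Take $i=\lceil\log_2N\rceil$ and sum the geometric series for $\tau_i$ and $\eta_i$.
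\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to derive \eqref{eq:simple} from the count on the train set, and to return to real levels. Fix integers $r_0\in\{0,\dots,N\}$ and $i\ge0$. Put
\[
K=2^i,\qquad \delta'=\frac{\delta}{2(N+1)(i+1)^2},\qquad t=\log(1/\delta')+C_1\log^2N,
\]
where the absolute constant $C_1$ is large enough that $10N^2\eta_*\le\delta'$. Let $E$ be the set of datasets $S$ for which every map $M(S,a)\to M(S,a+r_0)$ has rank at most $K$. We define an exceptional event of probability at most $\delta'$.

If $P^N(E)<\delta'$, the exceptional event is $\{S_0\in E\}$.

Otherwise $P^N(E)\ge e^{-t}$. McDiarmid's inequality says that a function $f$ of $N$ independent samples, which changes by at most one when a sample changes, satisfies $\Pr[\pm(f-\EE f)\ge s]\le e^{-2s^2/N}$ for each sign. Apply it to $f(S)=d(S,E)$. The lower tail gives $\EE f\le\sqrt{Nt/2}$. The upper tail then gives $f\le\rho:=\lceil\sqrt{2Nt}\rceil$ with probability at least $1-e^{-t}$. If $S$ is within distance $\rho$ of $S'\in E$, then the composition
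\[
M(S,a)\to M(S',a+\rho)\to M(S',a+\rho+r_0)\to M(S,a+2\rho+r_0)
\]
has rank at most $K$. So \eqref{eq:simple} holds with $r=r_0+2\rho$, and Lemma~\ref{lem:all} applies.

In this second case, draw a dataset $S_*$ with law $P^N$, independent of everything else, and let $I$ list all positions. The exceptional event is that one of the following paths is not $(\gamma_*,\tau_*)$-good:
\begin{itemize}
\item the paths $S_j,S_{j+1},\dots,S_N$ and $S_j,S_{j-1},\dots,S_0$, for each stage $j$;
\item the path $\pi(S)$ and its reverse, for each member $S$ of $S_0,\dots,S_N$ or of the detour.
\end{itemize}
There are at most $10N^2$ of them, and each has the law of a random path. So this event has probability at most $\delta'$.

Summing over $r_0$ and $i$, no exceptional event occurs with probability at least $1-\delta$. Assume this, and let $h\in[0,1]$ have $K(h)<\infty$. Take $r_0=\lceil Nh\rceil$ and the least $i$ with $2^i\ge K(h)$. Then $S_0\in E$, so we are in the second case and all the listed paths are good. Also $t+\log K=O(\log(K(h)/\delta)+\log^2N)$. For a large enough absolute constant $C$, therefore,
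\begin{equation}\label{eq:round}
N\Delta\ge\gamma_*+1,\qquad N\sigma\ge\tau_* .
\end{equation}

For (a), push the class to the integer level $\lceil Na\rceil$, follow it along the two good paths leaving $S_j$, and join the two tracks at stage $j$. By \eqref{eq:round}, all levels used are at most $NA$, and the result pushes to the required track. For (b), restrict the functional to level $\lfloor Nb\rfloor$ and do the same in $M^\vee$.

For (c), round both levels up and apply Lemma~\ref{lem:ref} with $e=\lceil Nb\rceil$. All datasets on both sequences lie in $\cG$. Consecutive terms of a track have a common image at level $e$, so $\varphi$ is constant along each track. The two ends thus have the same value of $\varphi$, and they agree at level $e+3\gamma_*+\tau_*\le N(b+\sigma+3\Delta)$. \qed

\section{Interleaving, Basins, and Passes}

Levels are real again, and we work on the event of Theorem~\ref{thm:main}.

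\subsection*{Proof of Corollary~\ref{cor:inter}}

For $z\in M_0(a)$, choose an $(a+\Delta,a+\Delta+\sigma)$-track from $z$ by (a). Let $\Phi_az$ be its end, pushed to level $a+\varepsilon=a+2\Delta+\sigma$.

Suppose $z$ vanishes at level $b$, where $a+\varepsilon\le b+\Delta\le A$. By (b), every functional on $M_N(b+\Delta)$ restricts to the end of a $(b-\sigma,b)$-cotrack. The chosen track pushes to a $(b-\sigma,b)$-track. So \eqref{eq:pair} shows that its end vanishes at level $b+\Delta$. This is the last claim of the corollary. Applied with $b=a+\Delta+\sigma$ to the difference of two tracks from the same class, it also shows that $\Phi_a$ is well defined, and hence linear.

Pushing a track gives a track, so the maps $\Phi_a$ commute with pushing. Define $\Phi'_a$ in the same way from the test end. The track that defines $\Phi_az$, pushed up by $\varepsilon$ and read backward, is a valid choice for computing $\Phi'_{a+\varepsilon}\Phi_az$. So this class is the push of $z$. The other composition is symmetric. \qed

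\subsection*{Proof of Corollary~\ref{cor:basin}}

We first prove two facts about routes. Parts (a) and (b) of Theorem~\ref{thm:main} are symmetric under reversing the stages, so both facts also hold in the reverse direction.

\paragraph{Existence.} \emph{If $\theta\in X_0(a)$ and $a+2\Delta+2\sigma\le A$, then some route below $a+2\Delta+2\sigma$ starts at $\theta$ and ends in $X_N(a+\Delta)$.}

Put $e=a+\Delta$ and $b=e+\sigma$. Consider pairs $(j,\theta')$ with $\theta'\in X_j(b)$. Let $\mathcal C$ be the set of pairs reachable from $(0,\theta)$ by moving continuously within some $X_j(b)$, or by changing the stage by $\pm1$ at a point that lies in both sublevel sets. The indicators of the slices of $\mathcal C$ form an $(e,b)$-cotrack, since $X_j(e)$ and $X_{j+1}(e)$ lie in $X_j(b)\cap X_{j+1}(b)$. By (a), the class of $\theta$ starts an $(e,b)$-track. By \eqref{eq:pair}, their pairing equals one at every stage. So we can choose points $\theta_j\in X_j(e)$ with $(j,\theta_j)\in\mathcal C$ and $\theta_0=\theta$.

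Fix $j<N$. By (b), the indicator of the path component of $\theta_j$ in $X_j(b+\sigma+\Delta)$ restricts to the $j$th term of a $(b,b+\sigma)$-cotrack. Such a cotrack, viewed as a function of pairs, is unchanged by both kinds of moves, so it is constant on $\mathcal C$. Since $(j,\theta_{j+1})\in\mathcal C$, the point $\theta_{j+1}$ lies in that path component. Setting $\theta_{N+1}=\theta_N$ gives the route.

\paragraph{Separation.} \emph{Let $\ell+\sigma+\Delta\le b\le A$. If the starts of two routes below $\ell$ are not joined in $X_0(b)$, then their ends are not joined in $X_N(b-\Delta)$.}

By (b), the indicator of the path component of the first start in $X_0(b)$ restricts to the start of a $(b-\Delta-\sigma,b-\Delta)$-cotrack. Along any route below $\ell$, the value of this cotrack is constant. Its last term therefore equals one at the first end and zero at the second, and it is constant on path components of $X_N(b-\Delta)$.

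\paragraph{Partners.} Write $u=U^\tr_k$ and $\ell=u+2h+5\Delta$, so that $\ell+\sigma+\Delta=u+B\le A$. Let $\Gamma$ be the set of ends of routes below $\ell$ from $\theta^\tr_k$. Existence with $a=u+\Delta$ shows that $\Gamma$ contains a point of test loss less than $u+2\Delta$.

The set $\Gamma$ is a union of path components of the open set $X_N(\ell)$. Since $\Theta$ is locally path-connected, $\Gamma$ is both open and closed in $X_N(\ell)$. Hence $\Gamma\cap\{U^\te\le u+2\Delta\}$ is compact. So $U^\te$ attains its minimum over $\Gamma$, at a local minimum $\theta^\te_k$ with $U^\te_k<u+2\Delta$.

Suppose $U^\te_k<u-\Delta$. Existence in the reverse direction, with $a=u-\Delta$, gives a route below $\ell$ from a point $\theta'$ with $U^\tr(\theta')<u$ to $\theta^\te_k$. This route has the same end as a route from $\theta^\tr_k$. By separation, $\theta'$ and $\theta^\tr_k$ must be joined in $X_0(u+B)$, which contradicts the barrier. This proves (i). Part (ii) is separation in the reverse direction with $b=u+B$, applied to routes with a common start.

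For (iii), let the two minima have depths $u\ge u'$. If $H<u+B$, the second lies in the basin of the first. Then $u'=u$ and the basins coincide, contrary to assumption. So $H\ge u+B$. The minima are not joined in $X_0(H)$, and separation with $b=H$ shows that the test pass height $H'$ is at least $H-\Delta$. If $H'>H+\Delta$, choose $b$ with $H+\Delta<b\le\min(H',A)$. The partners are not joined in $X_N(b)$. By separation in the reverse direction, the train minima are not joined in $X_0(b-\Delta)$. This is impossible because $b-\Delta>H$.

The statements with train and test exchanged follow by reversing the stages. \qed

\end{document}
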